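# When Does Repeated Semi-public Reading Come to Rest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Shi's logic of nested common and distributed knowledge, a semi-public reading event can remain informative however often it is repeated. We ask whether one can tell if such a repetition comes to rest. If it is preceded by one opening event, the question is undecidable, both over all models and over all finite models, even for a fixed repeated event. Without an opening, both versions are decidable in polynomial space, and the finite version is PSPACE-complete. If the repeated event lets nobody forget, then, whatever the opening, a repetition which comes to rest on all models does so within quadratically many rounds, and this can be tested in polynomial time.

## 1 Introduction

In a semi-public reading event of Baltag and Smets [2], each agent gains access to the knowledge of some other agents, and everybody knows who reads whom. Repeating such an event soon becomes pointless. Information travels along a fixed graph, so among $k$ agents nothing changes after $k-1$ rounds.

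Shi [13] generalizes these events in two ways. First, an agent may read any combination of distributed knowledge, written $\cdot$, and common knowledge, written $+$. An event is then a map $\beta$ from agents to lattice terms. Second, the agent need not retain her own knowledge. Both changes affect repetition.

**Example 1.1.** In the card game of [13], Alice learns what Bob and Carter commonly know, while each of them learns what Alice knows:
$$\beta(a)=a\cdot(b+c),\qquad \beta(b)=b\cdot a,\qquad \beta(c)=c\cdot a .$$
Suppose that they do this every day. On the second day Alice may learn something new, since her knowledge becomes $a\cdot b+a\cdot c$. After that nothing changes.

Suppose instead that each of the three learns, every day, what the other two commonly know. On a finite model this must stop, since the relations only shrink. But the map is a proper self-embedding of the free lattice on three generators (see [3, Section 1.1] for its dual), so on some infinite model it never stops.

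Finally, if Alice and Bob swap their knowledge every day, they oscillate already on a model with two worlds. Is there a general method for telling these cases apart?

We call a pair $(\alpha,\beta)$ of such maps a *conversation*. The *opening* $\alpha$ is performed once, and then $\beta$ is repeated. Our results on whether a conversation comes to rest are as follows.

| | on all models | on all finite models |
|---|---|---|
| arbitrary $\alpha$ and $\beta$ | $\Sigma^0_1$-complete | $\Pi^0_1$-complete |
| no opening | in PSPACE | PSPACE-complete |
| $\beta$ has perfect recall | in P | always at rest eventually |

The first row holds for one fixed $\beta$. In the other rows the set of agents is part of the input.

Iterated epistemic updates are known to produce cycles [1], undecidable logics [7] and Turing-complete dynamics [6]. Those updates are driven by formulas, and they reorder, delete or multiply worlds. Our events contain no formulas and leave the worlds and the valuation untouched. On the algebraic side, the closest works are those of DeMeo and Freese [3] on self-embeddings of free lattices, and of Ghilardi and Santocanale [5] on ultimately periodic endomorphisms of free Heyting algebras. Nation and Paolini [9] prove that the first-order theory of free lattices is undecidable, a result which does not concern iteration. We have not found the present decision problems in either literature.

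The undecidability rests on one observation. The term $x+c\cdot(a\cdot x+b\cdot y)$ behaves like a midpoint of $x$ and $y$. Repeated bisection yields a counter whose zero tests work exactly in every lattice, with no appeal to distributivity.

Section two states the problem. Section three proves undecidability. Section four treats conversations without an opening, with the decision procedure given in the appendix. Section five treats perfect recall.

## 2 Models, Reading Maps and Conversations

Terms are built from a finite nonempty set $\mathsf{AT}$ of agents by $\cdot$ and $+$, and $\mathsf T$ is the set of terms. Following [13], an *S5/S4-regular model* is a triple $\mathbf M=(W,\{R_\tau\}_{\tau\in\mathsf T},V)$ in which the $R_\tau$ are equivalence relations/preorders satisfying
$$R_{\sigma\cdot\tau}=R_\sigma\cap R_\tau,\qquad R_{\sigma+\tau}=(R_\sigma\cup R_\tau)^* .$$
We write $\mathbf F$ for the free lattice on $\mathsf{AT}$. Equations and inequalities between terms are understood in $\mathbf F$.

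**Definition 2.1 (Reading map).** A *reading map* is a function $\beta:\mathsf{AT}\to\mathsf T$, extended to $\mathsf T$ by substitution. The model $\mathbf M^{!\beta}$ is obtained from $\mathbf M$ by replacing each $R_\tau$ with $R_{\beta(\tau)}$. The map has *perfect recall* if $\beta(x)\le x$ for all agents $x$.

Let $\mathrm{Sub}(\beta)$ consist of the agents and the subterms of the terms $\beta(x)$, and put $|\beta|=|\mathrm{Sub}(\beta)|$. Inputs to algorithms are written with shared subterms.

**Definition 2.2 (Conversation).** A *conversation* is a pair $(\alpha,\beta)$ of reading maps. On a model $\mathbf M$ it produces $\mathbf M_0=\mathbf M^{!\alpha}$ and $\mathbf M_{n+1}=\mathbf M_n^{!\beta}$. It *comes to rest on* $\mathbf M$ if $\mathbf M_{n+1}=\mathbf M_n$ for some $n$. It has *no opening* if $\alpha$ is the identity.

In the dynamic language of [13], being at rest after $n$ rounds on all models means that
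$$[!\alpha][!\beta]^n\big([x]p\leftrightarrow[!\beta][x]p\big)$$
is valid for every agent $x$.

A *state* in a lattice $L$ is a map $s:\mathsf{AT}\to L$, extended homomorphically to $\mathsf T$. A *run* of $\beta$ is a family of states, indexed by $\mathbb N$, $\mathbb Z$ or $\mathbb Z_p=\mathbb Z/p\mathbb Z$, with $s_{i+1}=s_i\circ\beta$. Started from a state $s$, a conversation produces the run $s_n=s\circ\alpha\circ\beta^n$.

We use three standard facts. For the last two see [4].

- **(F1)** Every lattice embeds in the lattice of equivalence relations on some set [16]. For a finite lattice the set can be taken finite [10].
- **(F2)** In $\mathbf F$, if $p_1\cdot p_2\le q_1+q_2$, then $p_i\le q_1+q_2$ or $p_1\cdot p_2\le q_i$ for some $i$. If $p_1\cdot p_2\le x$ for a generator $x$, then some $p_i\le x$ [15]. Whitman's algorithm, run on pairs of subterms, decides inequalities in polynomial time.
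- **(F3)** Every poset embeds in its Dedekind–MacNeille completion, with all existing joins and meets preserved. The completion of a finite poset is finite. In particular, an identity which fails in some lattice fails in a finite one: complete the poset of the values of its subterms.

**Proposition 2.3.** *For either S5 or S4, the following hold.*

1. *A conversation $(\alpha,\beta)$ comes to rest on all regular models iff it does so from all states in all lattices, iff $\alpha\beta^{n+1}=\alpha\beta^n$ on $\mathbf F$ for some $n$.*
2. *It comes to rest on all finite regular models iff it does so from all states in all finite lattices.*

*Proof.* A regular frame is a state in the lattice of equivalence relations, or of preorders, on $W$. The former is a sublattice of the latter. An embedding preserves runs and reflects equality, so (F1) gives the equivalences between models and lattices. Rest from the state $x\mapsto x$ in $\mathbf F$ is exactly the stated identity, and that identity gives rest from every state. ∎

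From now on we therefore simply say "model".

## 3 Conversations with an Opening

**Theorem 3.1.** *There are a finite set of agents and a reading map $\beta$ such that*

1. *the set of $\alpha$ for which $(\alpha,\beta)$ comes to rest on all models is $\Sigma^0_1$-complete;*
2. *the set of $\alpha$ for which $(\alpha,\beta)$ comes to rest on all finite models is $\Pi^0_1$-complete.*

It would not be enough to simulate a machine in one well-chosen model. When the machine stops, every agent must stop in every model. We therefore make the simulation exact in all lattices. Put
$$m(x,y)=x+c\cdot(a\cdot x+b\cdot y).$$

**Lemma 3.2 (Bisection).** *Let $a,b,c$ and $\ell_0\le h_0$ be elements of a lattice $L$, and define*
$$h_{n+1}=m(\ell_n,h_n),\qquad \ell_{n+1}=m(\ell_n,h_{n+1}).$$

1. *For all $n$, $\ell_n\le\ell_{n+1}\le h_{n+1}\le h_n$.*
2. *If $j\le i$, then $m(\ell_i,h_j)\ge h_{j+1}$. If $j>i$, then $m(\ell_i,h_j)\le\ell_{i+1}$.*
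3. *If $L$ is finite, then $\ell_n=h_n$ for some $n$.*
4. *For some choice of $L,a,b,c,\ell_0,h_0$, all the inequalities in (1) are strict.*

*Proof.* (1) If $x\le y$, then $x\le m(x,y)\le y$. Apply this twice and use induction.

(2) The term $m$ is monotone. So $m(\ell_i,h_j)\ge m(\ell_j,h_j)$ in the first case, and $m(\ell_i,h_j)\le m(\ell_i,h_{i+1})$ in the second.

(3) For some $n$ we have $h_{n+1}=h_n$. Then $\ell_{n+1}=m(\ell_n,h_n)=h_{n+1}$.

(4) Take the lattice of closed convex subsets of $\mathbb R^2$. Let $a,b,c$ be the horizontal lines at heights $1,-1,0$, and let $H_t=(-\infty,t]\times\mathbb R$. For $s\le t$, the sets $a\cdot H_s$ and $b\cdot H_t$ are leftward rays ending at $(s,1)$ and $(t,-1)$. Their join meets $c$ in the leftward ray ending at $(\frac{s+t}2,0)$. The closed convex hull of this ray and $H_s$ is $H_{(s+t)/2}$. Hence
$$m(H_s,H_t)=H_{(s+t)/2},$$
and we may take $\ell_0=H_0$ and $h_0=H_1$. ∎

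Item (2) is a comparison test, in which "true" means being above a certain $h_n$ and "false" means being below a certain $\ell_n$. These truth values are only approximate, but they select exactly among elements of $[\ell_n,h_n]$. Indeed, suppose that $g_1\ge h_n$, that $g_2,\dots,g_t\le\ell_n$, and that $\ell_n\le z_1\le h_n$. Then for arbitrary $z_2,\dots,z_t$,
$$g_1\cdot z_1+g_2\cdot z_2+\dots+g_t\cdot z_t=z_1. \tag{$*$}$$

**Definition 3.3 (Counter machine).** A machine has counters $1,\dots,r$ and finitely many locations. These include an initial location $q_0$ and three *idle* locations $\mathsf{yes},\mathsf{no},\mathsf{no}'$.

For each non-idle location $q$ and each $Z\subseteq\{1,\dots,r\}$ there is one *working rule*. It applies at $q$ when exactly the counters in $Z$ are zero. It names the next location and adds $e_j\in\{-1,0,1\}$ to counter $j$, where $e_j\ne-1$ for $j\in Z$.

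Each idle location has a single *idle rule*, which neither tests nor changes the counters. These rules are $\mathsf{yes}\to\mathsf{yes}$, $\mathsf{no}\to\mathsf{no}'$ and $\mathsf{no}'\to\mathsf{no}$.

On input $N$, the machine starts at $q_0$ with $N$ in counter 1 and the other counters at zero.

Fix a machine. As in simulations by integer polynomial maps (for instance [17]), we keep one flag per location. The agents are $a,b,c$, the locations, and $u_j,v_j$ for $0\le j\le r$.

Given the data of Lemma 3.2, say that a state $s$ *codes* $(q;n_0,\dots,n_r)$, where all $n_j\ge n_0$, if it sends the agents $a,b,c$ to the given elements and
$$s(u_j)=\ell_{n_j},\qquad s(v_j)=h_{n_j},\qquad s(q)=h_{n_0},\qquad s(q')=\ell_{n_0}\ \text{ for locations }q'\ne q .$$
This represents the configuration with location $q$ and value $n_j-n_0$ in counter $j$. We call $n_0$ the *clock*.

For a pair of terms $u,v$, define terms which perform $d$ bisections:
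$$u^{[0]}=u,\quad v^{[0]}=v,\qquad v^{[d+1]}=m(u^{[d]},v^{[d]}),\quad u^{[d+1]}=m(u^{[d]},v^{[d+1]}).$$
To each rule $\rho$ we attach a guard $G_\rho$ and numbers $d_0,\dots,d_r$. For the idle rule at $q$, let $G_\rho=q$ and let all $d_j=0$. For the working rule at $(q,Z)$, let $d_0=2$, let $d_j=2+e_j$ for $j\ge1$, and let
$$G_\rho=q\cdot\prod_{j\in Z}m(u_0,v_j)\cdot\prod_{j\in\{1,\dots,r\}\setminus Z}m(u_j,v_0^{[1]}).$$
Put $t_{\rho,u_j}=u_j^{[d_j]}$ and $t_{\rho,v_j}=v_j^{[d_j]}$. For a location $q'$, put $t_{\rho,q'}=v_0^{[d_0]}$ if $\rho$ leads to $q'$, and $t_{\rho,q'}=u_0^{[d_0]}$ otherwise.

Finally, let $\beta$ fix $a,b,c$, and for every other agent $x$ let
$$\beta(x)=\sum_\rho G_\rho\cdot t_{\rho,x}.$$

**Lemma 3.4 (Simulation).** *In any lattice, suppose that $s$ codes $(q;n_0,\dots,n_r)$. Let $\rho$ be the applicable rule, with next location $q'$ and numbers $d_j$. Then $s\circ\beta$ codes $(q';n_0+d_0,\dots,n_r+d_r)$.*

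*Proof.* Put $n=n_0+d_0$. We first show that $s(G_\rho)\ge h_n$, and that $s(G_{\rho'})\le\ell_n$ for all $\rho'\ne\rho$.

If $\rho'$ belongs to a location other than $q$, then $s(G_{\rho'})\le\ell_{n_0}\le\ell_n$. If $q$ is idle, then $\rho$ is its only rule and $s(G_\rho)=h_n$.

Suppose that $q$ is not idle, so that $n=n_0+2$. By Lemma 3.2, the two tests for counter $j$ behave as follows.

- If $n_j=n_0$, then $m(\ell_{n_0},h_{n_j})\ge h_n$ and $m(\ell_{n_j},h_{n_0+1})\le\ell_n$.
- If $n_j>n_0$, then $m(\ell_{n_0},h_{n_j})\le \ell_n$ and $m(\ell_{n_j},h_{n_0+1})\ge h_n$.

Thus every factor of $G_\rho$ has value at least $h_n$, while each other guard at $q$ has a factor with value at most $\ell_n$.

Counters never become negative, so $n_j+d_j\ge n$ for all $j$. Hence each $s(t_{\rho,x})$ is some $\ell_i$ or $h_i$ with $i\ge n$, and lies in $[\ell_n,h_n]$. By $(*)$ we get $s(\beta(x))=s(t_{\rho,x})$, which is the required value. ∎

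*Proof of Theorem 3.1.* Let $u$ be the meet of all agents other than $a,b,c$, and let $v=q_0\cdot v_0\cdots v_r$. Then $u\le v$. Define the opening $\alpha_N$ as follows. It fixes $a,b,c$. It sends $u_1$ to $u^{[N]}$ and $v_1$ to $v^{[N]}$. It sends $q_0$ and the other $v_j$ to $v$, and all remaining agents to $u$.

For any state $s$, take $\ell_0=s(u)$ and $h_0=s(v)$, with parameters $s(a),s(b),s(c)$. Then $s\circ\alpha_N$ codes $(q_0;0,N,0,\dots,0)$. By Lemma 3.4, the conversation follows the computation on input $N$.

The situation of Lemma 3.2(4) does arise in this way. Send $a,b,c$ to the three lines, send $q_0$ and the $v_j$ to $H_1$, and send the other agents to $H_0$. Call this the *convex state*. There are three cases.

*The machine reaches $\mathsf{yes}$.* The coded tuple is eventually constant. So the conversation comes to rest from every state.

*The machine reaches $\mathsf{no}$, with clock $n$.* From then on, the agent $\mathsf{no}$ alternates between $s(v^{[n]})$ and $s(u^{[n]})$. These values differ for the convex state. By (F3) they differ for some state in a finite lattice, and from that state the conversation never comes to rest.

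*The machine reaches neither.* The clock tends to infinity. From the convex state, the agent $v_0$ changes in every round. In a finite lattice, Lemma 3.2(1) and (3) show that all $\ell_i$ and $h_i$ with large $i$ coincide, so there the conversation comes to rest.

By Proposition 2.3, $(\alpha_N,\beta)$ comes to rest on all models iff the machine reaches $\mathsf{yes}$. It comes to rest on all finite models iff the machine does not reach $\mathsf{no}$.

Counter machines compute all partial recursive functions [8]. Choose one which, on input $N$, reaches $\mathsf{yes}$ iff the $N$th Turing machine accepts the empty word, and reaches $\mathsf{no}$ iff that machine halts and rejects it. This proves both hardness claims.

The first set is $\Sigma^0_1$ by Proposition 2.3(1) and (F2). The second is $\Pi^0_1$ because rest on a given finite frame is decidable. ∎

In $\alpha_0$, each agent merely reads a group to which she belongs. So $\alpha_0$ is a reading event in the original sense of [2]. If $\beta$ is allowed to vary, the input can be built into the machine, and both problems remain undecidable with openings of this simple kind.

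## 4 Conversations without an Opening

The opening above synchronizes the counters. Without it, any state may occur at any point of a run. This forces enough uniformity to give an algorithm.

**Theorem 4.1.** *Consider conversations with no opening, and put $n=|\beta|$.*

1. *Rest on all models and rest on all finite models are both decidable in polynomial space.*
2. *If the conversation comes to rest on all models, it does so within $n^2(2^{n^2+1}+3)$ rounds.*
3. *If it fails to come to rest on some finite model, then on some finite S5-regular model it oscillates with period at most $2^{n^2}$.*

The proof represents runs in all lattices by walks in one finite graph. It is given in the appendix. For finite models the complexity bound is optimal.

**Theorem 4.2.** *For conversations with no opening, rest on all finite models is PSPACE-complete.*

*Proof.* Let $K\in\mathrm{PSPACE}$ and let $w$ be a word. In polynomial time we can build a deterministic Turing machine, confined to polynomially many cells, which starts on a blank tape, writes $w$, decides whether $w\in K$, erases the tape and returns to the first cell. It then enters a designated control state if $w\in K$, and its initial control state otherwise.

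Code configurations by one bit for each cell and each possible content of that cell. A content is a tape symbol, together with the control state if the head is present. Each bit of the next configuration is a disjunction of conjunctions of present bits. For an empty disjunction, use an extra bit which is initially $0$ and copies itself.

Let bit 1 indicate that the machine is on the blank first cell in the designated control state. We obtain lattice terms $f_1,\dots,f_r$ in $y_1,\dots,y_r$ and vectors $z_0,z_1,\ldots\in\{0,1\}^r$, with $z_{i+1}(j)=f_j(z_i)$, such that:

- if $w\in K$, then $z_i(1)=1$ for some $i$;
- if $w\notin K$, then $z_i(1)=0$ for all $i$, and the sequence $(z_i)$ is purely periodic and not constant.

Take agents $c,u,v,y_1,\dots,y_r$. Put $\pi=v\cdot\prod_{z_0(j)=1}y_j$, and define
$$\beta(c)=c,\qquad\beta(v)=v\cdot(c+\pi),\qquad\beta(u)=u+v\cdot(c+y_1),\qquad\beta(y_j)=u+v\cdot f_j .$$

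Suppose that $w\in K$. Every run in a finite lattice is eventually periodic, so it suffices to show that a periodic run $(s_i)$ is constant. The value of $v$ never increases and that of $u$ never decreases. Hence $c,u,v$ have constant values, which we denote by the same letters.

Put $e=s_0(\pi)$. Then $e\le v$, and induction gives $e\le s_i(y_j)$ whenever $z_i(j)=1$. Choose $i$ with $z_i(1)=1$. The definition of $\beta(v)$ gives
$$v\le c+e\le c+s_i(y_1).$$
The definition of $\beta(u)$ now gives $v\le u$. Hence every $y_j$ has the constant value $u$.

Suppose that $w\notin K$, and let $p$ be the period of $(z_i)$. Extend $\wp(\mathbb Z_p)$ by a new top $\top$ and by an element $c$ comparable only with $\emptyset$ and $\top$. This is a finite lattice. For $i\in\mathbb Z_p$ put
$$s_i(c)=c,\qquad s_i(u)=\emptyset,\qquad s_i(v)=\mathbb Z_p,\qquad s_i(y_j)=\{t\in\mathbb Z_p\mid z_{t+i}(j)=1\}.$$
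The set $s_i(\pi)$ contains $-i$, so $c+s_i(\pi)=\top$. The set $s_i(y_1)$ is empty, so $s_i(v\cdot(c+y_1))=\emptyset$. Also $s_i(f_j)=s_{i+1}(y_j)$. Thus $(s_i)$ is a periodic run, and it is not constant.

This proves hardness. Membership is Theorem 4.1(1). ∎

## 5 Conversations with Perfect Recall

Shi mentions the requirement $\beta(x)\le x$ and chooses not to impose it. On a finite model it obviously forces rest. Example 1.1 shows that it does not force rest on all models. It does, however, make that question easy.

**Theorem 5.1.** *Let $\beta$ have perfect recall, let $\alpha$ be arbitrary, and put*
$$N=|\mathsf{AT}|\cdot(|\alpha|+|\beta|).$$
*If $(\alpha,\beta)$ comes to rest on all models, it does so within $N$ rounds. Hence, for such conversations, rest on all models is decidable in polynomial time.*

*Proof.* For a term $\tau$, write $\tau_i=\alpha\beta^i(\tau)\in\mathbf F$. Then $\tau_{i+1}=(\beta(\tau))_i\le\tau_i$. By Proposition 2.3 this sequence is eventually constant. Call its limit $\tau_\infty$.

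Let $A\subseteq\mathbf F$ be the set of values of the terms in $\mathrm{Sub}(\alpha)$, and put
$$E=A\cup\{\sigma_\infty\mid\sigma\in\mathrm{Sub}(\beta)\},\qquad S_i=\{(x,e)\in\mathsf{AT}\times E\mid x_i\le e\}.$$
The sets $S_i$ increase and have at most $N$ elements. So $S_i=S_{i+1}$ for some $i\le N$.

*Claim. If $S_i=S_{i+1}$, then $\tau_{i+1}\le e$ implies $\tau_i\le e$, for all terms $\tau$ and all $e\in E$.*

Applied to the terms $\beta(x)$, the claim gives $S_{i+1}=S_{i+2}$. So the sequence is constant from $i$ on. Then $(x,x_\infty)\in S_i$, that is, $x_i=x_\infty$ for every agent $x$. This proves the bound. The algorithm tests $\alpha\beta^{N+1}=\alpha\beta^N$ by (F2), and these terms have polynomially many distinct subterms.

We prove the claim by induction on $\tau$. For an agent it is the hypothesis, and for a join it is immediate. Let $\tau=\tau'\cdot\tau''$. Call a pair $(e,g)\in E\times\mathbf F$ *good* if $e\le g$ and
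$$\tau_{i+1}\le e\ \Longrightarrow\ \tau_i\le g .$$
We must show that $(e,e)$ is good for every $e\in E$. We use two facts.

(a) The pair $(x,x)$ is good for each generator $x$. Indeed, if $\tau_{i+1}\le x$, then by (F2) one of $\tau'_{i+1},\tau''_{i+1}$ is below $x$, and the induction hypothesis applies.

(b) If $(e,g)$ and $(e',g')$ are good, $\circ\in\{\cdot,+\}$ and $e\circ e'\in E$, then $(e\circ e',g\circ g')$ is good. For meets this is immediate. For joins, suppose that $\tau_{i+1}\le e+e'$. By (F2) there are two cases. If $\tau_{i+1}$ is below $e$ or $e'$, then $\tau_i$ is below $g$ or $g'$. If $\tau'_{i+1}$ or $\tau''_{i+1}$ is below $e+e'$, then the induction hypothesis gives $\tau_i\le e+e'\le g+g'$.

By (a) and (b), $(e,e)$ is good for all $e\in A$. Since $x_\infty\le x_0\in A$, the pair $(x_\infty,x_0)$ is good for every agent $x$.

Suppose that all pairs $(x_\infty,x_j)$ are good. By (b), so is $(\sigma_\infty,\sigma_j)$ for every $\sigma\in\mathrm{Sub}(\beta)$. Taking $\sigma=\beta(x)$ shows that $(x_\infty,x_{j+1})$ is good. Hence $(\sigma_\infty,\sigma_j)$ is good for all $j$. For large $j$ this is the pair $(\sigma_\infty,\sigma_\infty)$, which finishes the proof. ∎

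**Proposition 5.2.** *The bound in Theorem 5.1 is optimal up to a constant factor, even without an opening.*

*Proof.* Let $t\ge r\ge1$, and take agents $a,b,c,u,v,x_1,\dots,x_r$. Put $g(x)=m(u\cdot v,x\cdot v)$ and $z_n=g^n(v)$. Always $g(x)\le z_1\le z_0$, so the $z_n$ decrease. Let $\beta$ fix $a,b,c,u,v$, and let
$$\beta(x_1)=x_1\cdot(g(x_r)+z_t),\qquad\beta(x_{j+1})=x_{j+1}\cdot x_j .$$
This map has perfect recall, and $|\beta|=O(t)$.

From any state, all $x_j$ are below $z_n$ after $rn$ rounds, for $1\le n\le t$. So $x_1$ is constant after $rt$ rounds, and all agents are constant $r$ rounds later.

Now use the lattice and the lines of Lemma 3.2(4). Start with $u=H_0$ and with $v$ and all $x_j$ equal to $H_1$. After $rn$ rounds, for $n\le t$, all $x_j$ equal $H_{2^{-n}}$, and $x_r$ still changes in round $rt$. Finally, $rt=\Omega(|\mathsf{AT}|\cdot|\beta|)$. ∎

## 6 Conclusion and Future Work

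Once agents can read combinations of common and distributed knowledge, one opening and one repeated event suffice to simulate any computation. Whether the conversation comes to rest is then undecidable. Removing either the opening or the possibility of forgetting restores decidability.

In algebraic terms, it is undecidable whether a given tuple in a free lattice reaches a fixed point under a certain fixed term map. Yet it is decidable, given a term map, whether every tuple does.

One entry of our table is only an upper bound. We have not determined the exact complexity of rest on all models without an opening, and we do not know whether the bound in Theorem 4.1(2) can be made polynomial. It would also be interesting to find the least number of agents needed in Theorem 3.1, and to know whether a single forgetful agent suffices.

## Appendix A: Proof of Theorem 4.1

Fix $\beta$, and put $Q=\mathrm{Sub}(\beta)$ and $n=|Q|$. The graph of Step (1) is in the spirit of Vardi's subset construction for two-way automata [14]. Step (2) adapts Whitman's method [15] to definitions which are not well founded. The idea that cut elimination survives such definitions in the absence of contraction is known from proof theory [12].

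### A.1 Step (1): The graph of failed inequalities

A *vertex* is a set $A\subseteq Q\times Q$ such that, whenever $(\sigma,\tau)\in A$:

- if $\sigma$ is $\sigma_1+\sigma_2$, then $(\sigma_k,\tau)\in A$ for some $k$;
- if $\sigma$ is $\sigma_1\cdot\sigma_2$, then $(\sigma_k,\tau)\in A$ for both $k$;
- if $\tau$ is $\tau_1\cdot\tau_2$, then $(\sigma,\tau_k)\in A$ for some $k$;
- if $\tau$ is $\tau_1+\tau_2$, then $(\sigma,\tau_k)\in A$ for both $k$.

There is an *edge* $A\to B$ if, for all agents $x$ and all $\sigma,\tau\in Q$,
$$(x,\tau)\in A\Rightarrow(\beta(x),\tau)\in B,\qquad(\sigma,x)\in B\Rightarrow(\sigma,\beta(x))\in A .$$
A vertex is *irreflexive* if it contains no pair $(\sigma,\sigma)$. An edge is *marked* if one of its ends is irreflexive and the other contains $(x,x)$ for some agent $x$.

For $Z=\mathbb Z$ or $Z=\mathbb Z_p$, a *$Z$-walk* is a family of vertices $(A_d)_{d\in Z}$ with $A_d\to A_{d+1}$ for all $d$. Intuitively, $A_d$ lists the inequalities which fail between times that are $d$ rounds apart.

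### A.2 Step (2): From walks to runs

**Lemma A.1.** *Let $(A_d)$ be a $Z$-walk with $A_0$ irreflexive. There is a $Z$-indexed run in a lattice such that*
$$(\sigma,\tau)\in A_d\ \Longrightarrow\ s_i(\sigma)\not\le s_{i+d}(\tau)\quad\text{for all }i .$$
*If $Z$ is finite, the lattice can be taken finite.*

*Proof.* Call the elements of $Q\times Z$ *nodes*. The node $(\sigma_1+\sigma_2,i)$ is a *join node* and $(\sigma_1\cdot\sigma_2,i)$ is a *meet node*. Both have the children $(\sigma_1,i)$ and $(\sigma_2,i)$. For an agent $x$, regard $(x,i)$ as a join node with the single child $(\beta(x),i-1)$.

Write $p\sqsubseteq q$ if this has a finite derivation from the axioms $p\sqsubseteq p$ by the following rules.

- *Left rules.* If $p$ is a join node, infer $p\sqsubseteq q$ from $p'\sqsubseteq q$ for all children $p'$ of $p$. If $p$ is a meet node, infer it from $p'\sqsubseteq q$ for one child.
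- *Right rules.* If $q$ is a meet node, infer $p\sqsubseteq q$ from $p\sqsubseteq q'$ for all children $q'$ of $q$. If $q$ is a join node, infer it from $p\sqsubseteq q'$ for one child.

We show that $p\sqsubseteq q$ and $q\sqsubseteq r$ imply $p\sqsubseteq r$, by induction on the sum of the heights of the two derivations. If either is an axiom, there is nothing to prove. If the first ends with a left rule, apply the induction hypothesis to its premises and then apply the same rule. Proceed in the same way if the second ends with a right rule.

Otherwise both derivations end with a rule on $q$. One of them has a premise for some child of $q$, and the other has a premise for every child. So $p\sqsubseteq q'$ and $q'\sqsubseteq r$ have shorter derivations for some child $q'$, and the induction hypothesis applies.

Thus $\sqsubseteq$ is a preorder. By the rules, each join node is a least upper bound of its children, and each meet node is a greatest lower bound of its children. Embed the quotient poset in a lattice by (F3), and let $s_i(x)$ be the image of $(x,i)$. By induction on $\sigma\in Q$, the element $s_i(\sigma)$ is the image of $(\sigma,i)$. Since $(x,i+1)$ is equivalent to its only child, $s_{i+1}(x)=s_i(\beta(x))$. So we have a run.

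Finally, $(\sigma,i)\sqsubseteq(\tau,j)$ implies $(\sigma,\tau)\notin A_{j-i}$, by induction on derivations. For the axioms this is the irreflexivity of $A_0$. For rules on compound terms it is the definition of a vertex. For rules on agents it is the definition of an edge. ∎

If a $Z$-walk uses a marked edge, we can reindex it so that the irreflexive end of that edge is $A_0$. Then some $(x,x)$ lies in $A_1$ or $A_{-1}$, and the run given by Lemma A.1 is not constant.

### A.3 Step (3): Finite models

**Lemma A.2.** *The conversation fails to come to rest on some finite model iff a marked edge lies on a cycle.*

*Proof.* A run in a finite lattice which never comes to rest yields a nonconstant run $(s_i)$ indexed by some $\mathbb Z_p$. Put
$$A_d=\{(\sigma,\tau)\in Q\times Q\mid s_i(\sigma)\not\le s_{i+d}(\tau)\text{ for some }i\}.$$
The lattice laws make each $A_d$ a vertex, and the equations $s_i(x)=s_{i-1}(\beta(x))$ give $A_d\to A_{d+1}$. The vertex $A_0$ is irreflexive. A periodic nondecreasing sequence is constant, so $(x,x)\in A_1$ for some agent $x$. Thus $A_0\to A_1$ is a marked edge on a closed walk, and hence on a cycle.

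Conversely, a cycle of length $p$ through a marked edge gives, by Step (2), a nonconstant $\mathbb Z_p$-indexed run in a finite lattice. Such a run never comes to rest. By (F1) it can be realized on a finite S5-regular model. ∎

A shortest cycle through a given edge has length at most $2^{n^2}$. This proves Theorem 4.1(3).

### A.4 Step (4): All models

Put $D=2^{n^2}+1$ and $M=n^2(2D+1)$.

**Lemma A.3.** *The following are equivalent.*

1. *The conversation fails to come to rest on some model.*
2. *$\beta^{M+1}\ne\beta^M$ on $\mathbf F$.*
3. *Some $\mathbb Z$-walk uses a marked edge.*

*Proof.* Proposition 2.3 shows that (1) implies (2).

Assume (2). For $t\ge0$ and $|d|\le D$, put
$$A^t_d=\{(\sigma,\tau)\in Q\times Q\mid\beta^i(\sigma)\not\le\beta^j(\tau)\text{ for some }i,j\ge t\text{ with }j-i=d\}.$$
These sets are vertices. They decrease as $t$ grows, and for each $t$ their sizes add up to at most $M$. So there is $t\le M$ such that $A^t_d=A^{t+1}_d$ for all $|d|\le D$. Write $A_d$ for this common value.

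Let $-D\le d<D$. Since $\beta^i(x)=\beta^{i-1}(\beta(x))$, we have
$$(x,\tau)\in A^{t+1}_d\Rightarrow(\beta(x),\tau)\in A^t_{d+1},\qquad(\sigma,x)\in A^{t+1}_{d+1}\Rightarrow(\sigma,\beta(x))\in A^t_d .$$
Hence $A_{-D}\to\dots\to A_D$. The vertex $A_0$ is irreflexive. By (2), some $(x,x)$ lies in $A_1$ or $A_{-1}$, so one of the two edges at $A_0$ is marked.

There are fewer than $D$ vertices. So a vertex repeats among $A_1,\dots,A_D$, and a vertex repeats among $A_{-D},\dots,A_{-1}$. Repeating the two resulting closed walks forever gives (3).

Assume (3). Step (2) gives a nonconstant $\mathbb Z$-indexed run. If $\beta^{t+1}=\beta^t$ held for some $t$, then for all $i$ and $x$ we would have
$$s_{i+1}(x)=s_{i-t}(\beta^{t+1}(x))=s_{i-t}(\beta^t(x))=s_i(x),$$
a contradiction. Proposition 2.3 now gives (1). ∎

Since $M=n^2(2^{n^2+1}+3)$, this proves Theorem 4.1(2).

### A.5 Proving the space bound

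A vertex is described by $n^2$ bits. Being a vertex, an edge or a marked edge can be checked in polynomial time.

By Lemma A.2, failure on some finite model means that there is a marked edge $A\to B$ with $A$ reachable from $B$. By Lemma A.3, failure on some model means that there is a marked edge $A\to B$ such that $A$ is reachable from a cycle and a cycle is reachable from $B$.

Both conditions can be checked nondeterministically while storing a constant number of vertices. Savitch's theorem [11] gives Theorem 4.1(1). ∎
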